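# THE PRICE OF TAILFREENESS: OPTIMAL POSTERIOR RATES ON THE DYADIC TREE

Claude

*Autonomous unpublished manuscript*

A random probability on $[0,1)^d$ is tailfree for the dyadic cubes if the arrays of conditional probabilities belonging to different generations of cubes are independent. Define the risk of a prior as the mean squared Hellinger distance from a posterior draw to the true distribution. Consider a class of densities specified by bounds on the uniform approximation of the log-density by trigonometric polynomials of each degree, and let $r_n$ be its minimax risk. The smallest maximum risk of a tailfree prior is shown to be of exact order $(r_1+\cdots+r_n)/n$. A single tailfree prior, not depending on $n$, is weakly consistent at every distribution and attains the minimax rate on Hölder balls of log-densities of every order.

*Key words and phrases.* Random probabilities, tailfree, $F$-neutral, posterior distributions, Pólya trees, minimax rates, adaptation.

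**1. Introduction and summary.** Doksum (1974) separated two kinds of independence that a random probability $P$ may have along a nested sequence of partitions. Independence within partitions leads to the neutral processes. Independence between partitions, with no restriction inside any one of them, defines the processes he calls $F$-neutral. These are the tailfree processes of Freedman (1963) and Fabius (1964), and we use the older name. Three facts about them are known:

(a) The posterior is again tailfree and is computed one partition at a time.

(b) A tailfree prior with full support is consistent at every distribution (Fabius (1964)). Other priors with full support need not be (Diaconis and Freedman (1986)).

(c) $P$ can have a density (Kraft (1964)). Pólya trees and their spike-and-slab versions attain minimax rates, in the supremum norm, at Hölder densities of order $\alpha\le1$ (Castillo (2017), Castillo and Mismer (2021)).

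Property (a) has a cost, which Doksum noted in its extreme form for the Dirichlet process: the posterior is insensitive to much of the sample. What it learns about large cells is not used to predict how small cells divide, although this is what smoothing appears to require. This paper determines the cost.

For a prior $\mathscr P$, let $R_n(\mathscr P,P_0)$ be the mean squared Hellinger distance between $P_0$ and a draw from the posterior, given a sample of size $n$ from $P_0$. The results are as follows.

(a′) Take the tree of dyadic cubes. Let $\mathscr F$ be a class defined by bounds on the uniform trigonometric approximation of the log-density, with minimax risk $r_n$. Then (Theorem 3.1)

$$\inf_{\mathscr P\ \mathrm{tailfree}}\ \sup_{P_0\in\mathscr F}R_n(\mathscr P,P_0)\ \asymp\ \frac{r_1+\cdots+r_n}{n}. \tag{1.1}$$

The infimum over all priors is of order $r_n$. Tailfreeness therefore costs only a constant factor at every finite order of smoothness. It costs exactly a factor $\log n$ for analytic classes and for trigonometric exponential families.

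(b′) One fixed tailfree prior on this tree is consistent at every distribution and attains (1.1) for all these classes, up to an added term of order $n^{-1}\log n\log\log n$. On each Hölder ball of log-densities, periodic or not and of any order $\alpha>0$, its maximum risk has the minimax order $n^{-2\alpha/(2\alpha+d)}$ (Theorem 5.1, Corollary 5.1).

(c′) If a sparser tree may be chosen, then any countable model has an everywhere consistent tailfree prior whose risk, at Hölder continuous densities, is at most an arbitrarily slowly growing multiple of the model's index of resolvability (Corollary 2.1).

The informal reason for (1.1) is that the conditional probabilities of a smooth density vary smoothly across the cells of one partition. Each partition can thus estimate the density afresh. Beyond the critical resolution, each refinement halves the signal, which acts like dividing the sample size by four. The errors of the partitions add up to $\sum_i4^{-i}r_{n/4^i}$, and this has the order of the average in (1.1).

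The closest earlier work is that in (c). Castillo and Mismer remark that the restriction $\alpha\le1$ seems hard to remove within their type of tree construction. Randrianarisoa (2022) reaches every $\alpha$ in one dimension, up to logarithms, by averaging shifted trees. Those priors depend on $n$, and the averaging gives up the independence between partitions. Gao and Zhou (2016) obtain adaptation without logarithms for series priors. We know of no earlier tailfree prior shown to be rate optimal for $\alpha>1$, and of no lower bound beyond the minimax one that covers all tailfree priors.

Section 2 treats general trees. Section 3 introduces the smoothness classes and states (1.1). Sections 4 and 5 prove its two halves.

**2. Tailfree processes and their posterior distributions.** Let $\Pi_0=\{\mathscr X\},\Pi_1,\ldots$ be nested finite partitions generating the $\sigma$-field of $\mathscr X$, and let $\lambda$ be a probability charging every cell. At level $j$, the letter $I$ denotes a cell of $\Pi_j$ and $A$ a cell of $\Pi_{j+1}$.

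A *split* at level $j$ is a nonnegative array $z=(z_A)$ with $\sum_{A\subset I}z_A=1$ for each $I$. We also regard it as the step function with $z(x)=z_A$ for $x\in A$. Let $S_j$ be the set of splits. A probability $Q$ has splits $z_j(Q)=(Q(A\mid I))$, where $\lambda(A\mid I)$ is used if $Q(I)=0$.

DEFINITION 2.1. $P$ and its law $\mathscr P$ are *tailfree* if there are independent random splits $Z_j\in S_j$ such that $P(A)=Z_0(x)\cdots Z_j(x)$ for $x\in A\in\Pi_{j+1}$.

Let $\pi_j$ be the law of $Z_j$. Given a sample $X=(X_1,\ldots,X_n)$, the $Z_j$ remain independent, with laws

$$\pi_j(dz\mid X)\ \propto\ \prod_{i\le n}z(X_i)\,\pi_j(dz). \tag{2.1}$$

This follows by conditioning on the $\Pi_m$-cells of the observations and letting $m\to\infty$. We always use this version of the posterior. If the normalizing constant vanishes, $\pi_j$ is left unchanged. Some convention is needed for a lower bound (compare Doksum's Remark 4.2), but this case does not arise for the priors constructed below.

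Put $h^2(P,Q)=\lim_m\sum_{I\in\Pi_m}(\sqrt{P(I)}-\sqrt{Q(I)})^2$, the squared Hellinger distance. Write KL for Kullback–Leibler divergence and TV for total variation distance, so that $\mathrm{TV}\le h$. The symbols $\mathbb E$ and $\mathbb P$ refer to drawing $X$ from $P_0$ and then $(Z_j)$ and $P$ from the posterior. Thus

$$R_n(\mathscr P,P_0)=\mathbb E\,h^2(P,P_0).$$

An upper bound on $R_n$ gives a contraction rate by Markov's inequality, and it bounds the risk of the posterior mean by convexity.

Let $z_j^0=z_j(P_0)$ and $\Delta_I(z,y)=\sum_{A\subset I}(\sqrt{z_A}-\sqrt{y_A})^2$. Define

$$h_j^2(z)=\sum_IP_0(I)\Delta_I(z,z_j^0),\qquad \mathrm{KL}_j(z)=\int\log(z_j^0/z)\,dP_0 .$$

The chain rule gives $\sum_j\mathrm{KL}_j(z_j(Q))=\mathrm{KL}(P_0,Q)$. The first lemma is its Hellinger analogue. Upper bounds of this kind are due to Jayram (2009) and to Foster, Han, Qian and Rakhlin (2024).

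LEMMA 2.1. *Let $P$ be the product of splits $z_0,z_1,\ldots$. Put $\sigma(x)=\sum_j\Delta_{I_j(x)}(z_j,z_j^0)$, where $x\in I_j(x)\in\Pi_j$. Then*

$$\tfrac16\int(1\wedge\sigma)\,dP_0\le h^2(P,P_0)\le8\sum_jh_j^2(z_j).$$

*In particular, $h_j^2(z_j)\le12h^2(P,P_0)$ for each $j$.*

PROOF. Let $E$ denote integration with respect to $P_0$. Put $W_j=(P(I_j(x))/P_0(I_j(x)))^{1/2}$, and let $\sigma_j$ be the $j$th term of $\sigma$. Then $E(W_{j+1}\mid\Pi_j)=W_j(1-\sigma_j/2)$, and $W_j^2$ is a supermartingale. Hence, for a stopping time $\tau\le m$,

$$D(\tau):=2(1-EW_\tau)=E\sum_{j<\tau}W_j\sigma_j,\qquad E(W_\tau-1)^2\le D(\tau)\le D(m).$$

Also $D(m)\uparrow h^2(P,P_0)$.

First stop when $W_j>3$, or at $m$. Then $D(\tau)\le3E\sigma$. Since $w\le\frac34(w-1)^2$ for $w\ge3$,

$$D(m)-D(\tau)\le2E(W_\tau;W_\tau>3)\le\tfrac32D(\tau).$$

This proves the upper bound.

Next stop when $W_j<\frac12$, or at $m$. Then $P_0(\tau<m)\le4D(m)$, while $\sum_{j<m}\sigma_j\le2\sum_{j<m}W_j\sigma_j$ on $\{\tau=m\}$. This proves the lower bound. The last assertion follows from $\sigma_j\le2(1\wedge\sigma)$. ∎

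The next lemma is a local form of the square-root argument of Barron and Cover (1991), Walker (2004) and Zhang (2006).

LEMMA 2.2. *Give a countable family $\{Q_z\}$ prior weights proportional to $q(z)^2$, where $q>0$ and $\sum q(z)<\infty$. Let $Z$ be a posterior draw given $n$ observations from $Q_0$, and put $h_z=h(Q_z,Q_0)$. For every index $y$,*

$$n\,\mathbb Eh_Z^2\le2n\,\mathrm{KL}(Q_0,Q_y)+4\log\sum_z\frac{q(z)}{q(y)}e^{-nh_z^2/4}. \tag{2.2}$$

PROOF. Assume the divergence is finite. Let $L_z$ be the likelihood ratio of $Q_z$ to $Q_0$, and $p_z$ the posterior probability of $z$. Then $p_z\le\sqrt{p_z}\le q(z)\sqrt{L_z}/(q(y)\sqrt{L_y})$. By Jensen's inequality,

$$\frac n4\sum_zp_zh_z^2\le-\tfrac12\log L_y+\log\sum_z\frac{q(z)}{q(y)}\sqrt{L_z}\,e^{nh_z^2/4}.$$

Take expectations, apply Jensen's inequality again, and use $\mathbb E\sqrt{L_z}\le e^{-nh_z^2/2}$. ∎

Taking $Q_z(A)=P_0(I)z_A$ shows that (2.2) applies to the posterior (2.1), with $h_j^2(z)$ and $\mathrm{KL}_j(y)$ in place of $h_z^2$ and $\mathrm{KL}(Q_0,Q_y)$.

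A lower bound needs a different tool. The counts entering (2.1) include the counts in the cells of $\Pi_j$, and over a smooth class these are very informative about $z_j^0$. We must show that an accurate posterior cannot use that information.

LEMMA 2.3. *Fix $j$, $n$ and $\pi_j$. Let $Q,Q'$ charge every cell of $\Pi_{j+1}$ and have splits $y,y'$ at level $j$. Let $\Gamma,\Gamma'$ be the laws of a draw from (2.1) when $X$ is sampled from $Q,Q'$. Put*

$$\beta=n\sum_I(Q(I)+Q'(I))\Delta_I(y,y'),\qquad g(z,w)=n\sum_I|Q(I)-Q'(I)|\Delta_I(z,w).$$

*Then, with an absolute constant $C$,*

$$\mathrm{TV}(\Gamma,\Gamma')^2\le C\Big\{\beta+\int(1\wedge g(z,y))\,\Gamma(dz)+\int(1\wedge g(z,y'))\,\Gamma'(dz)\Big\}.$$

PROOF. Only the cells $(I,A)$ of the observations matter. We construct the two samples $X,X'$ together. Let $\tau=\frac12\sum_I|Q(I)-Q'(I)|$. Mark each of the $n$ indices independently with probability $\tau$, and let $\nu$ be the number marked.

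At an unmarked index, give both samples the same cell $I$, drawn from $(Q(I)\wedge Q'(I))/(1-\tau)$. Given these cells, the two vectors of subcells have product laws determined by $y$ and $y'$. Couple these vectors maximally. Since $h^2$ is subadditive over products, they differ with probability at most $\sqrt\beta$. At a marked index, draw the two observations independently of everything else, from

$$\tau^{-1}(Q(I)-Q'(I))^+y_A\quad\text{and}\quad\tau^{-1}(Q'(I)-Q(I))^+y'_A .$$

Let $X^+$ be $X$ with the marked observations of $X'$ appended, and define $X'^+$ symmetrically. When the unmarked parts agree, these enlarged samples give the same posterior. It remains to bound the effect of appending, and we may assume $\tau>0$.

Let $L_z$ be the product of $z(x)/y'(x)$ over the observations appended to $X$. Then

$$\mathrm{TV}\big(\pi_j(\cdot\mid X^+),\pi_j(\cdot\mid X)\big)\le\int|L_z-1|\,\pi_j(dz\mid X). \tag{2.3}$$

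This also holds in the degenerate cases. If the normalizing constant vanishes for $X$, the left side is $0$. If it vanishes only for $X^+$, the right side is $1$.

Given $X$ and the marks, the mean of $|L_z-1|$ is the $L^1$ distance between two $\nu$-fold products. It is therefore at most

$$2\Big(1\wedge\frac{\nu\,g(z,y')}{n\tau}\Big)^{1/2}\le2\Big(1+\frac\nu{n\tau}\Big)^{1/2}(1\wedge g(z,y'))^{1/2}.$$

The mean of $\nu$ is $n\tau$. By the Cauchy–Schwarz inequality, the mean of (2.3) is at most $\{8\int(1\wedge g(z,y'))\,\Gamma(dz)\}^{1/2}$. Finally $g(z,y')\le2g(z,y)+2\beta$. The same argument applies to $X'$, and the triangle inequality completes the proof. ∎

Call a prior *everywhere consistent* if, for every $P_0$ and every cell $A$, the posterior law of $P(A)$ tends a.s. to the point mass at $P_0(A)$. For dyadic cubes this implies weak consistency.

LEMMA 2.4. *Let $q_j$ be a positive function on a countable dense subset of $S_j$ containing $z_j(\lambda)$. Suppose that*

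$$q_j(z_j(\lambda))\ge1,\qquad\sum_zq_j(z)\le1+2\eta_j,\qquad\sum_j\eta_j<\infty .$$

*Then $\pi_j\propto q_j^2$ defines an everywhere consistent tailfree prior under which $P$ a.s. has a $\lambda$-density. Moreover,*

$$n\,\mathbb Eh_j^2(Z_j)\le2n\,\mathrm{KL}_j(z_j(\lambda))+8\eta_j. \tag{2.4}$$

PROOF. We have $\pi_j\{z\ne z_j(\lambda)\}\le4\eta_j^2$. Thus a.s. only finitely many factors of $\prod_jZ_j/z_j(\lambda)$ differ from one, and this product is the density. The law of $(P(A):A\in\Pi_m)$ has full support, and its posterior is the multinomial posterior. On a finite sample space a prior is consistent at each point of its support (Freedman (1963)). For (2.4), use Lemma 2.2 with $y=z_j(\lambda)$. ∎

THEOREM 2.1. *Let $G_1,G_2,\ldots$ be probabilities, and let $\sum_ie^{-\ell_i}\le1$. There is an everywhere consistent tailfree prior such that, for all $P_0$ and all $n,i,J\ge1$,*

$$R_n(\mathscr P,P_0)\le C\Big\{\mathrm{KL}(P_0,G_i)+\frac{J(\ell_i+\log(J+1))}n+\mathrm{KL}(P_0,P_0^J)\Big\}.$$

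*Here $P_0^J=\sum_{I\in\Pi_J}P_0(I)\lambda(\cdot\mid I)$, and $C$ is absolute.*

PROOF. Let $\eta_j=(j+1)^{-2}$, let $\mu_j$ be a discrete probability with dense atoms in $S_j$, and put

$$q_j=\delta_{z_j(\lambda)}+\eta_j\mu_j+\eta_j\sum_ie^{-\ell_i}\delta_{z_j(G_i)} .$$

For $j<J$, use (2.2) with $y=z_j(G_i)$. The logarithm there is at most $\ell_i+\log(3J^2)$. For $j\ge J$, use (2.4). Sum over $j$, using the chain rule and Lemma 2.1. ∎

COROLLARY 2.1. *Let $\mathscr X=[0,1)^d$, let $G_i,\ell_i$ be as above, and let $w_n\to\infty$. There is an everywhere consistent prior, tailfree for a subsequence of the dyadic partitions, such that every $P_0$ with a Hölder continuous density satisfies*

$$R_n(\mathscr P,P_0)\le w_n\inf_i\{\mathrm{KL}(P_0,G_i)+(1+\ell_i)/n\}\quad\text{for all large }n.$$

PROOF. Let $\lambda$ be Lebesgue measure, and let $\Pi_J$ consist of the dyadic cubes of side $2^{-m_J}$. Take $m_J$ to grow so fast that $J(n)=\min\{J:m_J\ge n\}$ satisfies $J(n)^2=o(w_n)$. The $\chi^2$ bound shows that $\mathrm{KL}(P_0,P_0^J)$ is at most twice the largest oscillation of the density on a cell of $\Pi_J$. For $J=J(n)$ this is $o(1/n)$. ∎

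The infimum is, apart from the added $1/n$, the index of resolvability of Barron and Cover (1991).

**3. Smooth densities on the cube.** From now on $\mathscr X=[0,1)^d$, $\lambda$ is Lebesgue measure, and $\Pi_j$ consists of the dyadic cubes of side $2^{-j}$. The $L^2(\lambda)$ norm of a function or a split is $\|\cdot\|$. Let $v_{[j]}$ be the function obtained by averaging $v$ over each cube of $\Pi_j$, and let $\operatorname{osc}_jv$ be the largest oscillation of $v$ on such a cube. For bounded $u$, let $P_u$ have density proportional to $e^u$, and write $z_j(u)=z_j(P_u)$.

DEFINITION 3.1. A *scale* is a sequence $V_0\subset V_1\subset\cdots$ of linear spaces of bounded functions, with $V_0$ the constants, that has the following properties for some $b\ge1$. For $k\ge1$ we have $\dim V_k\le bk^d$. For $v\in V_k$ and $2^j\ge bk$,

$$\operatorname{osc}_jv\le bk2^{-j}\|v\|_\infty,\qquad\|v-v_{[j+1]}\|\le\tfrac34\|v-v_{[j]}\|. \tag{3.1}$$

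EXAMPLE 3.1. Let $\mathscr T_k$ be the real trigonometric polynomials of period one and degree at most $k$ in each variable. Bernstein's inequality gives the first part of (3.1). If $2^j>2k$, the averages of the different exponentials are orthogonal, so

$$\|v-v_{[j]}\|^2=\sum_\xi|\hat v(\xi)|^2\Big(1-\prod_{i\le d}\operatorname{sinc}^2(\pi\xi_i2^{-j})\Big),\qquad\operatorname{sinc}x=\frac{\sin x}x .$$

For $b=b(d)$ large enough and $2^j\ge bk$, Taylor expansion gives

$$0.9\|\nabla v\|^2\le12\cdot4^j\|v-v_{[j]}\|^2\le1.1\|\nabla v\|^2. \tag{3.2}$$

This implies the second part of (3.1).

EXAMPLE 3.2. Fix a degree. For $k\ge1$, let $V_k$ consist of the functions that are polynomials of at most that degree on each cube of $\Pi_{\lfloor\log_2k\rfloor}$. By rescaling, it suffices to check (3.1) for polynomials on the unit cube. The first part follows from equivalence of norms. For the second, the quadratic forms $12\cdot4^j\|v-v_{[j]}\|^2$ converge to $\|\nabla v\|^2$ on the finite-dimensional space of these polynomials modulo constants. Hence (3.2) holds for all large $j$.

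Let $a=(a_k)_{k\ge1}$ be nonincreasing, with $a_1>0$ and $a_k\to0$. Define

$$\mathscr F(a,V)=\Big\{P_u:\ \min_{v\in V_{k-1}}\|u-v\|_\infty\le a_k\text{ for all }k\ge1\Big\},\qquad\mathscr F(a)=\mathscr F(a,\mathscr T).$$

We always normalize $u$ so that $\|u\|_\infty\le a_1$. *Unless stated otherwise, constants $c,C$, and those implied by $\asymp$, depend only on $d$, $a_1$ and the scale.* Put

$$r_n=\inf_{\hat P}\sup_{P_0\in\mathscr F(a)}\mathbb Eh^2(\hat P,P_0),\qquad\bar r_n=\frac{r_1+\cdots+r_n}n,$$

where the infimum is over all estimators based on $n$ observations.

THEOREM 3.1. *For every such sequence $a$ and every $n\ge a_1^{-2}$,*

$$c\,\bar r_n\le\inf_{\mathscr P}\sup_{P_0\in\mathscr F(a)}R_n(\mathscr P,P_0)\le C\,\bar r_n .$$

*The infimum is over all priors tailfree for the dyadic cubes, including those that depend on $n$ and $a$.*

The rest of this section prepares the proof. Define

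$$H(t)=\min_{k\ge0}(ta_{k+1}^2+k^d),\qquad H^*(n)=\sum_{i\ge0}H(4^{-i}n).$$

The function $H$ is nondecreasing, $H(t)/t$ is nonincreasing, and $1\wedge ta_1^2\le H(t)\le ta_1^2$. Therefore

$$H^*(n)\asymp\int_0^n\frac{H(t)}t\,dt\asymp\sum_{m\le n}\frac{H(m)}m\ge c\log(n+1). \tag{3.3}$$

LEMMA 3.1. (a) *If $P_0=P_u$ with $\|u\|_\infty\le a_1$, then $z_j^0\ge2^{-d}e^{-2a_1}$, and for $z\in S_j$,*

$$c\|z-z_j^0\|^2\le h_j^2(z)\le\mathrm{KL}_j(z)\le C\|z-z_j^0\|^2/\min z .$$

(b) *For bounded $u$ and $v$, $\|z_j(u+v)-z_j(u)\|_\infty\le\operatorname{osc}_jv$.*

(c) *Let $v\in V_k$ and $2^j\ge bk$. If $\operatorname{osc}_ju$ and $\operatorname{osc}_j(u+v)$ are at most $1/10$, then*

$$\|z_j(u+v)-z_j(u)\|\asymp\|v-v_{[j]}\|,$$

*with constants depending only on $d$.*

PROOF. (a) The density of $P_0$ lies between $e^{-2a_1}$ and $e^{2a_1}$. Use $(z_A-y_A)^2\le4(\sqrt{z_A}-\sqrt{y_A})^2$ and $h^2\le\mathrm{KL}\le\chi^2$.

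(b) The logarithms of the two splits differ by at most $\operatorname{osc}_jv$, and their entries are at most one.

(c) For a cell $B$ of $\Pi_j$ or $\Pi_{j+1}$, differentiation along $u+tv$ gives

$$\log\int_Be^{u+v}-\log\int_Be^u=\frac1{\lambda(B)}\int_Bv\,w_B,$$

where $w_B$ has average one on $B$ and $|w_B-1|\le e^{1/10}-1<\frac18$. It follows that

$$\|\log z_j(u+v)-\log z_j(u)-(v_{[j+1]}-v_{[j]})\|\le\tfrac14\|v-v_{[j]}\| .$$

By (3.1) and orthogonality, $\|v_{[j+1]}-v_{[j]}\|$ lies between $\frac12\|v-v_{[j]}\|$ and $\|v-v_{[j]}\|$. All entries of the two splits lie in $[2^{-d}e^{-1/10},1]$, where the logarithm is bi-Lipschitz. ∎

LEMMA 3.2. *For $k\ge1$ there are $\phi_1,\ldots,\phi_M\in\mathscr T_k$, with $(k/3)^d\le M\le k^d$, such that $\int\phi_p=0$, $\sum_p|\phi_p|\le1$ and $\|\phi_p\|^2\le1/M$. Every real combination $v=\sum_p\theta_p\phi_p$ satisfies*

$$\|v\|^2\ge2^{-d-1}M^{-1}\sum_p\theta_p^2,\qquad2k\|v\|\le\|\nabla v\|\le2\pi\sqrt d\,k\|v\|.$$

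PROOF. Let $m=\lfloor k/3\rfloor$ and $M=(m+1)^d$. Index by the points $p$ of the grid of mesh $1/(m+1)$. The Fejér kernel

$$\Phi(x)=\prod_{i\le d}\Big(\frac{\sin\pi(m+1)x_i}{(m+1)\sin\pi x_i}\Big)^2\in\mathscr T_m$$

has integral $1/M$. It equals one at the origin and zero at the other grid points, and $\sum_p\Phi(x-p)=1$. Put $\phi_p(x)=\Phi(x-p)\cos2\pi(k-m)x_1$.

The function $f=\sum_p\theta_p\Phi(\cdot-p)$ has $f(p)=\theta_p$. At most $2^d$ of its frequencies lie in any residue class modulo $m+1$, so $M^{-1}\sum\theta_p^2\le2^d\|f\|^2$. All frequencies of $v$ have $k/3\le|\xi_1|\le k$, and $\|v\|^2=\frac12\|f\|^2$. The assertions follow. ∎

For $\omega,\omega'\in\{-1,1\}^M$, let $|\omega-\omega'|$ be the number of differing signs, and let $\omega^p$ be $\omega$ with sign $p$ reversed. We use Assouad's lemma in the following form. If the average of $\mathrm{TV}(\Gamma_\omega,\Gamma_{\omega^p})$ over $(\omega,p)$ is at most $\frac12$, then for any estimate $\hat\omega$ based on an observation from $\Gamma_\omega$, the mean of $|\hat\omega-\omega|$, averaged over $\omega$, is at least $M/4$.

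The next result is of a standard type; see Yang and Barron (1999).

PROPOSITION 3.1. *We have $r_n\asymp H(n)/n$, and hence $\bar r_n\asymp H^*(n)/n$. Some prior, not required to be tailfree, has $\sup_{\mathscr F(a)}R_n\le Cr_n$.*

PROOF. For $u,v$ of mean zero and bounded by $4a_1$, the density ratios are bounded, and

$$h^2(P_u,P_v)\asymp\mathrm{KL}(P_u,P_v)\asymp\|u-v\|^2.$$

Let $k$ attain $H(n)$. If $k=0$, use the point mass at $\lambda$. Otherwise use the uniform prior on a maximal $(k^d/n)^{1/2}$-separated subset of $\{v\in\mathscr T_k:\int v=0,\ \|v\|_\infty\le4a_1\}$. Some point $y$ of this set is within squared distance $CH(n)/n$ of the centered true log-density. By comparison of volumes, the sum in (2.2) is at most

$$e^{CH(n)}\sum_{t\ge1}(3t)^{bk^d}e^{-c(t-1)^2k^d}\le e^{C'H(n)}.$$

Thus $R_n$, and with it $r_n$, is at most $CH(n)/n$.

For the converse let $n\ge a_1^{-2}$, and put

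$$K=\max\{k:k^d\le na_k^2\},\qquad\varepsilon^2=K^d/n. \tag{3.4}$$

Then $\varepsilon\le a_K$ and $a_{K+1}^2\le2^d\varepsilon^2$, so $H(n)\le Cn\varepsilon^2$. Take $u_\omega=\gamma\varepsilon\sum_p\omega_p\phi_p$ from Lemma 3.2, with $k=K$ and $\gamma$ a small constant. These functions give members of $\mathscr F(a)$. Neighboring sample laws have divergence at most $C\gamma^2$, and $h^2(P_{u_\omega},P_{u_{\omega'}})\ge c\gamma^2\varepsilon^2|\omega-\omega'|/M$. Assouad's lemma gives $r_n\ge c\varepsilon^2$. The values $n<a_1^{-2}$ are covered by the monotonicity of $r_n$. ∎

EXAMPLE 3.3. Theorem 3.1 and Proposition 3.1 give the following orders. Here the constants may also depend on $\alpha$, $\theta$ and $k_0$.

| Class | $a_k$ | All priors | Tailfree priors |
|---|---|---|---|
| Finite smoothness | $k^{-\alpha}$ | $n^{-2\alpha/(2\alpha+d)}$ | $n^{-2\alpha/(2\alpha+d)}$ |
| Gevrey or analytic | $\exp(-k^\theta)$ | $(\log n)^{d/\theta}/n$ | $(\log n)^{1+d/\theta}/n$ |
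| Exponential family | $1$ for $k\le k_0$, then $0$ | $1/n$ | $(\log n)/n$ |

**4. The lower bound.** We prove a stronger statement, which also excludes faster contraction in probability.

THEOREM 4.1. *Let $n\ge a_1^{-2}$. For every prior tailfree for the dyadic cubes, there is $P_0\in\mathscr F(a)$ with*

$$\mathbb P\{h^2(P,P_0)\ge c\,\bar r_n\}\ge c .$$

PROOF. We construct one family of densities that is difficult at many levels simultaneously.

*Choice of levels.* Take $K$ and $\varepsilon$ from (3.4). Let $k_i$ be the largest $k\le K$ with $a_k\ge4^i\varepsilon$, or $0$ if there is none. Thus $k_0=K$. Let $i^*$ be the last index with $k_i\ge1$, so that $4^{i^*}\varepsilon\le a_1$. Put

$$T=\sum_ik_i^d,\qquad\rho=T/n\le(i^*+1)\varepsilon^2\le a_1^2 .$$

For every $i$ we have $na_{k_i+1}^2\le2^d16^iK^d$. Taking $i=\lfloor l/3\rfloor$ gives

$$H(4^{-l}n)\le2^d4^{-l/3}K^d+k_{\lfloor l/3\rfloor}^d .$$

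Hence $H^*(n)\le CT$, and $\rho\ge c\bar r_n$.

Let $\mathscr I$ be the set of $i\le i^*/(d+2)$ with $k_i\ge2^{-i}K$. It contains $0$. Since $k_i$ is nonincreasing, the indices $i\le i^*/(d+2)$ contribute at least $T/(d+2)$ to $T$. Those with $k_i<2^{-i}K$ contribute at most $k_0^d$. Therefore

$$\sum_{i\in\mathscr I}k_i^d\ge T/(2d+4). \tag{4.1}$$

*The densities.* Let $\gamma>0$ be a small constant, to be fixed in terms of $d$ and $a_1$. The constants $c,C$ below do not depend on it. For $i\in\mathscr I$ put

$$\delta_i=\gamma(k_i^d/n)^{1/2},\qquad t_i=2^i(K/k_i)\delta_i\le\gamma4^i\varepsilon .$$

The definition of $\mathscr I$ gives

$$t_iT/k_i^d\le\gamma a_14^{-i^*}2^{i(d+2)}(i^*+1)\le\gamma a_1. \tag{4.2}$$

Let $\phi_{ip}$, $p\le M_i$, be the functions of Lemma 3.2 for $k=k_i$. For an array of signs set

$$u=\sum_{i\in\mathscr I}t_i\sum_p\omega_{ip}\phi_{ip}\in\mathscr T_K .$$

If $k_i\ge k$, then $4^i\varepsilon\le a_k$. Hence $\sum_{i:k_i\ge k}t_i\le2\gamma a_k$. For small $\gamma$ it follows that $P_u\in\mathscr F(a)$ and $\|u\|_\infty\le a_1\wedge\frac1{10}$.

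Let $j_0$ be the least integer with $2^{j_0}\ge bK$. By (3.1), $\operatorname{osc}_ju\le\frac1{10}$ for $j\ge j_0$. Let $\zeta$ be the maximum, over all signs, of

$$\mathbb E\big(1\wedge h^2(P,P_u)/\rho\big)$$

when sampling from $P_u$. It is enough to prove $\zeta\ge c\gamma^2$, since a variable in $[0,1]$ with mean $\zeta$ exceeds $\zeta/2$ with probability at least $\zeta/2$. We may therefore assume $\zeta\le\gamma^2$.

*One level.* Fix $i\in\mathscr I$ and all signs belonging to other indices. Put $j=j_0+i$ and $M=M_i$. For the remaining signs $\omega\in\{-1,1\}^M$, let $Q_\omega$ be the resulting probability and $y_\omega$ its split at level $j$. Let $\Gamma_\omega$ be the law of the posterior draw $Z_j$ when sampling from $Q_\omega$.

We have $2^{-j}t_ik_i\asymp\delta_i$. Lemmas 3.1 and 3.2, together with (3.1) and (3.2), give

$$\|y_\omega-y_{\omega'}\|_\infty\le C\delta_i,\qquad\|y_\omega-y_{\omega'}\|^2\ge c\delta_i^2\frac{|\omega-\omega'|}M,\qquad\|y_\omega-y_{\omega^p}\|^2\le\frac{C\delta_i^2}M. \tag{4.3}$$

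Apply Lemma 2.3 to $Q_\omega$ and $Q_{\omega^p}$, and write $g_{\omega,p}$ for its function $g$. The last inequality of (4.3) gives $\beta\le C\gamma^2$. The two densities differ by at most $Ct_i(|\phi_{ip}|+\int|\phi_{ip}|)$, so

$$\sum_p|Q_\omega(I)-Q_{\omega^p}(I)|\le Ct_iQ_\omega(I).$$

With $P_0=Q_\omega$, Lemma 2.1 and (4.2) now yield

$$\frac1M\sum_pg_{\omega,p}(Z_j,y_\omega)\le\frac{Cnt_i}Mh_j^2(Z_j)\le C\gamma\,\frac{h^2(P,Q_\omega)}\rho\le\frac{h^2(P,Q_\omega)}\rho$$

for small $\gamma$. The two integrals in Lemma 2.3 have the same average over $(\omega,p)$, and by concavity of $1\wedge x$ this average is at most $\zeta$. Thus the average of $\mathrm{TV}(\Gamma_\omega,\Gamma_{\omega^p})^2$ is at most $C(\gamma^2+\zeta)$. Fix $\gamma$ so that this is at most $\frac14$ and the earlier requirements hold.

Choose $\hat\omega$ so that $y_{\hat\omega}$ is closest to $Z_j$ in the metric $\|\,|z-y|\wedge\delta_i\|$. By the first two inequalities of (4.3), the squared distance in this metric from $Z_j$ to $y_\omega$ is at least $c\delta_i^2|\hat\omega-\omega|/M$. Assouad's lemma shows that, on average over $\omega$,

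$$\mathbb E\int\big((Z_j-y_\omega)^2\wedge\delta_i^2\big)\,d\lambda\ge c\delta_i^2. \tag{4.4}$$

*Summing the levels.* Average (4.4) over the other signs as well, and sum over $i\in\mathscr I$. By (4.1), the right sides total at least $c\gamma^2\rho$. The levels $j_0+i$ are distinct, so the sum of the integrands is at most $4\sigma(x)\wedge\gamma^2\rho$, with $\sigma$ as in Lemma 2.1. Since $\rho\le a_1^2$, that lemma bounds its integral by $C(h^2(P,P_u)\wedge\rho)$. Hence $C\rho\zeta\ge c\gamma^2\rho$, as required. ∎

**5. A prior that attains the bound.** We use nets in finite-dimensional models, as do Ghosal, Ghosh and van der Vaart (2000) and Birgé (2006). If the bound charged each point the full logarithm of its prior weight, a factor $\log n$ would be lost at each level. We therefore spread the weights until no net point is much lighter than its surroundings. The series that does this is borrowed from the construction of weights by Rubio de Francia (1984).

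List the scale of Example 3.1 and the scales of Example 3.2, for all degrees, as $V^1,V^2,\ldots$, with constants $b_1,b_2,\ldots$. The *models* $\mathscr M$ at level $j$, with their dimensions $D(\mathscr M)$, are

$$\{z\in S_j:\min z\ge2^{-d-l}\},\qquad D=2^{(j+1)d}+l,\qquad l\ge1, \tag{5.1}$$

$$\{z_j(v):v\in V_k^m,\ \operatorname{osc}_jv\le\tfrac1{10}\},\qquad D=\dim V_k^m+m+k,\qquad m,k\ge1,\ b_mk\le2^j. \tag{5.2}$$

They satisfy $\sum_{\mathscr M}e^{-D(\mathscr M)}\le1$. An $\epsilon$-separated subset of $\mathscr M$ has at most $(C_0t)^{D(\mathscr M)}$ points in any ball of radius $t\epsilon$, for $t\ge1$, where $C_0=C_0(d)$. This follows by comparison of volumes, after applying Lemma 3.1(c) in the case (5.2).

For $s=0,1,\ldots$, let $N(\mathscr M,s)$ be a maximal $2^{-s}D(\mathscr M)^{1/2}$-separated subset of $\mathscr M$. There is $B=B(d)$ such that, for every $z\in S_j$ and with $D=D(\mathscr M)$,

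$$\sum_{y\in N(\mathscr M,s)}e^{-4^s\|y-z\|^2}\le\Big(\sum_{t\ge1}C_0te^{-(t-1)^2}\Big)^{D}\le e^{(B-1)D}.$$

Choose numbers $\eta_{js}>0$ with $\eta_j=\sum_s\eta_{js}\le\frac12$ and $\sum_j\eta_j<\infty$. The net points and $z_j(\lambda)$ form a countable dense subset of $S_j$. On it define the matrix

$$U_j(z,y)=\sum_{\mathscr M,s}\eta_{js}\,e^{-BD(\mathscr M)}e^{-4^s\|y-z\|^2}\,1\{y\in N(\mathscr M,s)\}.$$

Its row sums are at most $\eta_j$. Put

$$q_j(y)=\sum_{l\ge0}U_j^l(z_j(\lambda),y),\qquad\pi_j\propto q_j^2 .$$

These weights satisfy the conditions of Lemma 2.4. Since $q_j\ge q_jU_j$, we also have

$$\sum_zq_j(z)e^{-4^s\|z-y\|^2}\le\eta_{js}^{-1}e^{BD(\mathscr M)}q_j(y),\qquad y\in N(\mathscr M,s). \tag{5.3}$$

Let $\mathscr P^*$ be the tailfree prior obtained with $\eta_{js}=(j+2)^{-2}(s+2)^{-2}$. It depends only on $d$.

THEOREM 5.1. (a) *$\mathscr P^*$ is everywhere consistent and a.s. selects a probability with a density. For each scale $V$ of Examples 3.1 and 3.2, each sequence $a$, and each $n\ge3$,*

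$$\sup_{P_0\in\mathscr F(a,V)}R_n(\mathscr P^*,P_0)\le C\,\frac{H^*(n)+\log n\log\log n}n .$$

(b) *For each $n\ge1$, a choice of $(\eta_{js})$ depending only on $n$, $d$, $a_1$ and the scale gives a tailfree prior whose maximum risk over $\mathscr F(a,V)$ is at most $CH^*(n)/n$.*

PROOF. The first assertion is Lemma 2.4. For the risk bounds, let $P_0=P_u\in\mathscr F(a,V)$, and write $c_0$ for the lower constant in Lemma 3.1(a). Since $R_n\le2$ and $H^*(n)\ge c$, we may assume that $n$ exceeds a constant. Choose $s\ge0$ with $4^s\le c_0n/8<4^{s+1}$. Then

$$nh_j^2(z)/4\ge4^s\|z-y\|^2-c_0n\|y-z_j^0\|^2/4$$

for all $y,z\in S_j$. Insert this and (5.3) in Lemma 2.2, taking for $y$ the point of $N(\mathscr M,s)$ nearest to $z_j^0$. For any model whose entries are bounded below by a constant $c$, Lemma 3.1(a) gives

$$n\,\mathbb Eh_j^2(Z_j)\le C\Big\{n\inf_{z\in\mathscr M}\|z-z_j^0\|^2+D(\mathscr M)+\log(1/\eta_{js})\Big\}. \tag{5.4}$$

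From (2.4) we also have

$$n\,\mathbb Eh_j^2(Z_j)\le C\{n\|z_j(\lambda)-z_j^0\|^2+\eta_j\}. \tag{5.5}$$

Choose $u_k\in V_k$ with $\|u-u_k\|_\infty\le a_{k+1}$ and $u_0=0$. Thus $\|u_k\|_\infty\le2a_1$. In this proof, let $k_i$ be the smallest integer attaining $H(4^{-i}n)$, and put $K=k_0$. Then $k_i\le K$, because for $k>K$,

$$k^d-K^d\ge n(a_{K+1}^2-a_{k+1}^2)\ge4^{-i}n(a_{K+1}^2-a_{k+1}^2).$$

Let $j_0\ge0$ be the least integer with $2^{j_0}\ge bK\max(1,20a_1)$.

For $j<j_0$, use (5.4) with the model (5.1) and $l=\lceil3a_1\rceil$. This model contains $z_j^0$. The dimensions add up to at most $C(1+K^d)\le CH(n)$.

For $j=j_0+i$, compare $z_j^0$ with $z_j(u_{k_i})$. If $k_i\ge1$, this split belongs, by (3.1), to a model (5.2) of dimension at most $Ck_i^d$, and we use (5.4). If $k_i=0$, it equals $z_j(\lambda)$, and we use (5.5). Lemma 3.1(b) and (3.1) give

$$\|z_j(u_K)-z_j(u_{k_i})\|_\infty\le2\cdot2^{-i}a_{k_i+1}.$$

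Consequently

$$n\|z_j^0-z_j(u_{k_i})\|^2+k_i^d\le2n\|z_j^0-z_j(u_K)\|^2+8H(4^{-i}n).$$

The first terms on the right are summed by the chain rule:

$$n\sum_j\|z_j^0-z_j(u_K)\|^2\le Cn\,\mathrm{KL}(P_u,P_{u_K})\le Cna_{K+1}^2\le CH(n).$$

Here we used $\mathrm{KL}(P_u,P_{u+v})\le\frac12\|v\|_\infty^2$, which is Hoeffding's lemma.

We have $K^d\le na_1^2$, and $k_i=0$ once $4^{-i}na_1^2\le1$. Thus (5.4) was used only for $j\le J$, where $J=\lceil C\log n\rceil$. Summing over levels and applying Lemma 2.1, we obtain

$$nR_n\le C\Big\{H^*(n)+\sum_{j\le J}\log(1/\eta_{js})+\sum_j\eta_j\Big\}.$$

For $\mathscr P^*$ the last two sums are at most $C\log n\log\log n$. This proves (a). For (b), add $\frac14$ to $\eta_{js}$ for the chosen $s$ and all $j\le J$. The two sums are then at most $C\log n$, which is at most $CH^*(n)$ by (3.3). ∎

Theorems 4.1 and 5.1(b), with Proposition 3.1, prove Theorem 3.1.

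COROLLARY 5.1. *For all $\alpha>0$ and $L<\infty$ there is $C=C(d,\alpha,L)$ such that*

$$\sup_{\|u\|_{C^\alpha([0,1]^d)}\le L}R_n(\mathscr P^*,P_u)\le Cn^{-2\alpha/(2\alpha+d)},\qquad n\ge1 .$$

PROOF. Take the scale of Example 3.2 with degree $\lceil\alpha\rceil$. By Taylor's theorem the class lies in $\mathscr F(a,V)$ with $a_k=Ck^{-\alpha}$. Then $H(t)\le Ct^{d/(2\alpha+d)}$ for all $t>0$. Summing a geometric series gives $H^*(n)\le Cn^{d/(2\alpha+d)}$, and this bound absorbs the logarithmic term. ∎

REMARK 5.1. Suppose that $a_k\ge\exp(-e^{\theta k})$ for some $\theta>0$ and all large $k$. Then $H(t)$ is at least of order $\log\log t$, so $H^*(n)$ is at least of order $\log n\log\log n$. The fixed prior $\mathscr P^*$ therefore attains the order $\bar r_n$ on every such class $\mathscr F(a)$, including the first two rows of Example 3.3. For the remaining classes, among them the exponential families, we have attained the exact order only with priors depending on $n$. On those classes $\mathscr P^*$ is within a factor $\log\log n$ of it.

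REMARK 5.2. Theorem 4.1 concerns the posterior distribution and makes no assertion about the posterior mean. The posterior of $\mathscr P^*$ is given explicitly by (2.1), but we do not claim that it can be computed efficiently.

## REFERENCES

[1] Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37** 1034–1054.

[2] Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

[3] Castillo, I. (2017). Pólya tree posterior distributions on densities. *Ann. Inst. H. Poincaré Probab. Statist.* **53** 2074–2102.

[4] Castillo, I. and Mismer, R. (2021). Spike and slab Pólya tree posterior densities: adaptive inference. *Ann. Inst. H. Poincaré Probab. Statist.* **57**. arXiv:1911.12106.

[5] Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* **14** 1–26.

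[6] Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probability* **2** 183–201.

[7] Fabius, J. (1964). Asymptotic behavior of Bayes estimates. *Ann. Math. Statist.* **35** 846–856.

[8] Foster, D. J., Han, Y., Qian, J. and Rakhlin, A. (2024). Online estimation via offline estimation: an information-theoretic framework. arXiv:2404.10122.

[9] Freedman, D. A. (1963). On the asymptotic behavior of Bayes estimates in the discrete case. *Ann. Math. Statist.* **34** 1386–1403.

[10] Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.* **44** 318–345.

[11] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

[12] Jayram, T. S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. *Proc. APPROX–RANDOM 2009* 562–573. Springer, Berlin.

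[13] Kraft, C. H. (1964). A class of distribution function processes which have derivatives. *J. Appl. Probability* **1** 385–388.

[14] Randrianarisoa, T. (2022). Smoothing and adaptation of shifted Pólya tree ensembles. *Bernoulli* **28**. arXiv:2010.12299.

[15] Rubio de Francia, J. L. (1984). Factorization theory and $A_p$ weights. *Amer. J. Math.* **106** 533–547.

[16] Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32** 2028–2043.

[17] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.

[18] Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34** 2180–2210.
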